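\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\F}{\mathcal F}
\newcommand{\Rem}{\mathcal R}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathsf s}

\title{The forced Random Quadratic Form:\\ Sharp time scales of metastable synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
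\maketitle

\begin{abstract}
Under a weak Brownian forcing of amplitude $\gamma$, trajectories of the Random Quadratic Form on a sphere gather into two anti-polar clusters, which later merge. The known estimates control the clusters up to times of order $\log|\gamma|^{-1}$ and bound the merging rate from below by a multiple of $\gamma^2$.

We find the asymptotics of both stages, with relative errors that are uniform in time and in the dimension. The merging rate is linear in $|\gamma|$, and we compute its constant and its first correction. The attractor of the unforced system remains accurate for all times, and its joint law with the forced attractor is explicit. On the slow scale the multi-point motion reduces to a Markov chain.

We also prove a conjecture of Shalova on cascades of harmonic noises on the circle, for arbitrary harmonics and with sharp rates.
\end{abstract}

\tableofcontents

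\section{Introduction}
Let $n\ge2$. The Random Quadratic Form (RQF) with forcing is the Stratonovich equation
\begin{equation}\label{eq:rqf}
\rmd X_t=P_{X_t}\partial Q_tX_t+\gamma P_{X_t}\partial W_t,\qquad X_t\in\Sph .
\end{equation}
Here $P_x=I-xx^T$ and $Q_t=(B_t+B_t^T)/\sqrt2$, and $B$ and $W$ are independent standard Brownian motions in $\R^{n\times n}$ and $\R^n$.

Engel and Shalova \cite{ES} proved that for $\gamma=0$ the solutions approach a random anti-polar pair $A^Q$. Shalova \cite{Sha} showed that for $\gamma\neq0$ the attractor is a single random point $A$, and that for small $\gamma$ the solutions pass near $A^Q$ first. Her estimates keep the solutions near $A^Q$ until a time of order $\log|\gamma|^{-1}$, and they guarantee a single cluster after a time of order $\gamma^{-2}$. They do not say what happens in between.

We show that the two clusters live for an asymptotically exponential time of order $|\gamma|^{-1}$. The intuition is as follows. Without forcing, the angle between two trajectories is a martingale. The forcing keeps this angle at a distance of order $|\gamma|\sqrt n$ from $\pi$, and from there a martingale travels to $0$ with a probability of the same order. We also show that the solutions do not drift away from $A^Q$. The point $A$ itself spends most of the time near one of the two poles and occasionally moves to the other.

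The remainder of this section covers the motivation, earlier work and the statements. Section~\ref{sec:prelim} sets up the two-point motions. Section~\ref{sec:main} contains the proofs for \eqref{eq:rqf}, and Section~\ref{sec:multi} treats models with more than two time scales.

\subsection{Neural ODEs and Transformers}
In \cite{Sha}, equation \eqref{eq:rqf} serves as a model of a Neural ODE \cite{CRBD} with normalized linear layers at initialization, or of the feed-forward part of a transformer. Time is depth, and $\gamma$ is the size of the biases relative to the weights. The dimension is large in this application, so we make all estimates uniform in $n$. The relevant parameter is $\eps=|\gamma|\sqrt{n-1}$. By Theorem~\ref{th:global}, the features collapse to one point at a depth of order $1/(\eps+\eps^2)$.

\subsection{Literature overview}
\paragraph{Diffusions on a sphere.}
Synchronization of isotropic flows on spheres is studied in \cite{Bax,Rai,CGS}. The works closest to ours are \cite{ES,Sha}. From them we take the attractors, the generator of the two-point motion, the power-type Lyapunov functions and their regularization, and the idea of comparing the forced and unforced flows.

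\paragraph{Synchronization in transformers.}
Exponential synchronization in mean square is proved for stochastic transformers in \cite{ABMSR,SRAB} under a coercivity condition. For a linear layer with a weak bias this condition fails, see \cite[Remark 7]{SRAB}.

\paragraph{Metastability of degenerate diffusions.}
Power laws generated by multiplicative noise go back to Kesten \cite{Kes} and, for two-point motions, to Baxendale and Stroock \cite{BS}. Freidlin and Koralov \cite{FK} showed that a perturbed diffusion leaves an attracting invariant surface on a time scale which is a power of the noise amplitude. For the anti-diagonal of the RQF their exponent equals one, so their theory predicts the order $|\gamma|^{-1}$. Their main theorem concerns a fixed dimension and times away from the transition scales. It also assumes a non-degenerate perturbation, whereas ours degenerates on the diagonal.

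\paragraph{One-dimensional methods.}
Our tools are the classical scale function and speed measure, and coupling in a modified distance as in Chen and Wang \cite{CW}. The unforced angle reduces to a diffusion known from Bougerol's identity \cite{ADY}. The factor $t^{-3/2}$ below is the usual decay of a one-dimensional Schr\"odinger semigroup with a repulsive potential, cf.\ \cite{Mur}; we include a direct proof.

\subsection{Main Results}
We write $A_t=A(\theta_t\omega)$ and $A^Q_t=A^Q(\theta_t\omega)$, where $\theta_t$ is the time shift, and we set
\begin{equation}\label{eq:par}
\eps=|\gamma|\sqrt{n-1},\qquad \ell=\log\frac1\eps,\qquad
\kappa=\frac{4\,\Gamma(\frac n2)}{\pi^{3/2}\,\Gamma(\frac{n-1}2)}\,|\gamma| .
\end{equation}
In every dimension $4\pi^{-2}\eps\le\kappa\le(2/\pi)^{3/2}\eps$. The result to be improved is the following.

\begin{theorem}[{\cite[Theorems 1.2, 3.4 and 3.9]{Sha}}]\label{th:old}
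For $\gamma\ne0$, every initial point and all $t\ge0$,
\[
\E\dist(X_t,A^Q_t)\le\frac{\pi}{\sqrt2}e^{-t/2}+\frac\pi4\eps\sqrt{e^{4t}-1},\qquad
\E\dist(X_t,A_t)\le\pi\exp\Big(-\frac{2\eps^2t}{4+\gamma^2}\Big).
\]
\end{theorem}

We replace both inequalities by asymptotic equalities. Let $D_\gamma(t)=\E\dist(X_t,A^Q_t)$. In Sections 1--3 the constants $c,C,\eps_0>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. In particular they do not depend on $n$, $\gamma$ or $t$.

\begin{theorem}[Sharp metastable synchronization]\label{th:new}
Let $n\ge2$ and $0<\eps\le\eps_0$. For every initial point and all $t\ge0$ the following holds.
\begin{itemize}
\item (Distance to the anti-polar pair.)
\[
\E\dist(X_t,A^Q_t)=\big(1+O(\eps^{1/16})\big)\big(D_0(t)+d_\gamma\big),
\]
where $D_0(t)\asymp(1+t)^{-3/2}e^{-t/2}$ and $d_\gamma:=\E\dist(A,A^Q)=\frac\pi4\kappa\ell+O(\eps)$.
\item (Distance to the global attractor.) There is $\lambda=\lambda(n,\gamma)$ such that
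\[
\E\dist(X_t,A_t)=\big(1+O(\eps\ell)\big)\frac\pi2e^{-\lambda t},\qquad
\frac1\lambda=\frac1\kappa-\ell+O(1).
\]
\end{itemize}
\end{theorem}

Thus the error $\eps e^{2t}$ becomes $\eps\log(1/\eps)$, the rate $\eps^2/2$ becomes $\kappa\asymp\eps$, and neither can be improved. Theorem~\ref{th:new} is the combination of Theorems~\ref{th:law}, \ref{th:global}, \ref{th:meta} and Proposition~\ref{prop:zero}.

Three further results complete the picture. Theorem~\ref{th:law} gives the joint law of $A$ and $A^Q$ for every $\gamma\neq0$. Theorem~\ref{th:chain} describes any finite ensemble on the slow scale: at rate $\kappa$, all particles are sent to one of the two poles, chosen by a fair coin. Theorem~\ref{th:multi} proves the multiscale version of Theorem~\ref{th:old} conjectured in \cite[Section 4.2]{Sha}.

\section{Notation and Preliminaries}\label{sec:prelim}
The symbol $\dist$ denotes geodesic distance. In addition to \eqref{eq:par} we use
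\[
\eta=\eps\ell,\qquad \delta=|\gamma|/\sqrt{4+\gamma^2}.
\]
We decrease $\eps_0$ finitely many times without comment. Let $\chi$ be the norm of a standard Gaussian vector in $\R^{n-1}$. Then $\kappa=(2/\pi)^{3/2}|\gamma|\,\E\chi$. Comparison with the $\ell^1$ norm and Jensen's inequality give $\sqrt{2/\pi}\le\E\chi/\sqrt{n-1}\le1$, which proves the bounds on $\kappa$ stated above.

\subsection{Random Attractors}
We work on two-sided Wiener space, and $\F_t$ is generated by the increments of $(B,W)$ on $(-\infty,t]$. Equation \eqref{eq:rqf} generates a random dynamical system of diffeomorphisms $\varphi^\gamma_t(x)=\varphi^\gamma(t,\omega,x)$, see \cite[Section 2.3]{Arn}. The maps $\varphi^0_t$ are odd. A random compact set $A$ is a \emph{forward point attractor} of $\varphi$ if $\varphi_t(A(\omega))=A(\theta_t\omega)$ and if $\dist(\varphi_t(x),A(\theta_t\omega))\to0$ almost surely for every $x$.

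\begin{proposition}[{\cite[Theorem 4.8]{ES}, \cite[Theorems 1.1 and 3.4]{Sha}}]
Let $\gamma\ne0$. There are $\F_0$-measurable points $a$ and $a^Q$ such that $A=\{a\}$ and $A^Q=\{\pm a^Q\}$ are forward point attractors of $\varphi^\gamma$ and $\varphi^0$ respectively.
\end{proposition}

We put $b_t=\varphi^0_t(a^Q)$, so that $A^Q_t=\{\pm b_t\}$. The shifts preserve $\Prob$. Hence, for any $x$, the sets $A$ and $A^Q$ are the limits in probability of $\{\varphi^\gamma(t,\theta_{-t}\omega,x)\}$ and $\{\pm\varphi^0(t,\theta_{-t}\omega,x)\}$. For an orthogonal matrix $O$, the substitution $(Q,W)\mapsto(OQO^T,OW)$ preserves the law of the noise and conjugates both flows by $O$. So the law of $(A,A^Q)$ is invariant under the orthogonal group. In particular $a$ is uniformly distributed, and $D_\gamma(t)$ does not depend on the initial point.

The noise after time $s$ is independent of $\F_s$. Estimates for deterministic initial points therefore apply, conditionally on $\F_s$, to $\F_s$-measurable ones.

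\subsection{Two-point motions}
Let $X_t=\varphi_t^\gamma(x)$. We use the \emph{forced pair} $(X_t,\varphi^\gamma_t(y))$ and the \emph{mixed pair} $(X_t,\varphi^0_t(y))$. By isotropy the scalar product of either pair is a Feller process. The two generators are
\begin{align}
\mathcal G_1&=2(1-z^2)^2\partial_z^2-2z(1-z^2)\partial_z+\gamma^2(1-z)\big[(1-z^2)\partial_z^2+(n-2-z)\partial_z\big],\notag\\
\mathcal G_0&=2(1-z^2)^2\partial_z^2-2z(1-z^2)\partial_z+\tfrac{\gamma^2}2\big[(1-z^2)\partial_z^2-(n-1)z\partial_z\big].\label{eq:G0}
\end{align}
The first is computed by It\^o's formula in \cite[Section 3.3]{Sha}. In the mixed pair $Q$ contributes the same terms, while $W$ moves only one point and contributes the radial part of $\frac{\gamma^2}2\Delta$.

Let $R_t$ and $\Phi_t$ be the distances within the forced and the mixed pair. Substituting $z=\cos\phi$, we see that $\Phi$ has the generator
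\[
K=\alpha\partial_\phi^2+\beta\partial_\phi,\qquad
\alpha=2\sin^2\phi+\tfrac{\gamma^2}2,\qquad \beta=\tfrac{\gamma^2}2(n-2)\cot\phi .
\]
Similarly, $S_t=\pi-2\Phi_t\in[-\pi,\pi]$ and $R_t\in[0,\pi]$ have the generators $L_0$ and $L_1$, where
\begin{equation}\label{eq:Lj}
L_j=\alpha_j\partial_r^2-\gamma^2(n-2)\tan\tfrac r2\,\partial_r,\qquad
\alpha_j=2\big(\sin\tfrac r2\big)^{2j}\big(4\cos^2\tfrac r2+\gamma^2\big).
\end{equation}
If $f\in C^2((0,\pi])$ and $f'(\pi)=0$, then $f\circ\dist$ is $C^2$ off the diagonal. Distinct trajectories never meet, so for $R_0>0$ the process $f(R_t)-\int_0^tL_1f(R_s)\rmd s$ is a martingale whenever $f$ and $L_1f$ are bounded. The same holds for $S$ and $L_0$ if $f\in C^2([-\pi,\pi])$ and $f'(\pm\pi)=0$.

Since $\varphi^0_t$ is odd, $\rho_t=\min(\Phi_t,\pi-\Phi_t)$ is also a Feller process. For $y=a^Q$ it equals $\dist(X_t,A_t^Q)$. We set
\[
u_t(r)=\E[\rho_t\mid\rho_0=r],\qquad r\in[0,\pi/2],
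\]
and write $\rho^0_t$ and $u^0_t$ when $\gamma=0$. By the Markov property, $\sup_ru_t(r)$ is non-increasing in $t$.

Finally we record two identities from \cite[Section 3.3]{Sha}, both checked by differentiation. With $z=\cos r$,
\begin{equation}\label{eq:power}
L_1(1-z)^p=-p\big[\eps^2+(1+z)\big(2-p\gamma^2-2p(1+z)\big)\big](1-z)^p .
\end{equation}
For $\gamma=0$ the angle $\Phi$ is a martingale, and $K\sin^p\phi=-2p(1-p\cos^2\phi)\sin^p\phi$. Jensen's inequality and the choices $p=\frac12$ and $p=\frac14$ give
\begin{equation}\label{eq:unforced}
u^0_t(r)\le r,\qquad u^0_t(r)\le\tfrac\pi2e^{-t/2},\qquad \E(\rho_t^0)^{1/4}\le Ce^{-3t/8}.
\end{equation}

\section{Main results}\label{sec:main}
We start with the stationary regime. The law that appears is the angular central Gaussian distribution of directional statistics \cite{Tyl}.

\begin{theorem}[Joint law of the attractors]\label{th:law}
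Let $\gamma\ne0$, and let $\xi\in\R$ and $\Xi\in\R^n$ be standard Gaussians, independent of each other and of the noise. Conditionally on $A^Q$, the point $a$ has the law of
\[
\frac{2\xi a^Q+\gamma\Xi}{\|2\xi a^Q+\gamma\Xi\|}.
\]
Moreover, $d_\gamma=\frac\pi4\kappa\ell+O(\eps)$ for $\eps\le\eps_0$.
\end{theorem}

\begin{proof}
Let $\mu$ be the law of $\pm\langle a,a^Q\rangle$, with an independent fair sign. The attractors are invariant, so $\mu$ is stationary for \eqref{eq:G0}. Write $\mathcal G_0=\hat\alpha\partial_z^2+\hat\beta\partial_z$. Then $(\hat\alpha\mu)'=\hat\beta\mu$ as distributions on $\R$. On $(-1,1)$ the solutions of this first-order equation are the multiples of
\[
\varrho(z)=(1-z^2)^{(n-3)/2}(4+\gamma^2-4z^2)^{-n/2}.
\]
Since $\hat\alpha\varrho$ vanishes at $\pm1$, the extension of $\varrho$ by zero solves the equation on $\R$. Hence so does the part of $\mu$ carried by $\{\pm1\}$. That part is zero, because $\hat\alpha(\pm1)=0\ne\hat\beta(\pm1)$.

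By orthogonal invariance, the conditional density of $a$ at $x\in\Sph$ is therefore proportional to $(4+\gamma^2-4\langle x,a^Q\rangle^2)^{-n/2}$. This is a multiple of $(x^T\Sigma^{-1}x)^{-n/2}$ with $\Sigma=\gamma^2I+4a^Q(a^Q)^T$. Polar coordinates identify it as the density of the direction of an $N(0,\Sigma)$ vector.

It follows that $d_\gamma=\E\arctan(\delta\chi/|\xi|)$, with $\chi$ independent of $\xi$. For $v>0$,
\[
\E\arctan\frac v{|\xi|}=\sqrt{\frac2\pi}\int_0^\infty\arctan\Big(\frac vy\Big)e^{-y^2/2}\rmd y=\sqrt{\frac2\pi}\,v\log\frac1v+O(v+v^2).
\]
This is clear for $v\ge1$, and for $v<1$ it follows by splitting the integral at $y=v$ and $y=1$. Take $v=\delta\chi$. Since $\E(v/\eps)^2\le1$, we have $\E\,v|\log(\eps/v)|\le C\eps$. Thus $d_\gamma=\sqrt{2/\pi}\,\ell\delta\,\E\chi+O(\eps)=\frac\pi4\kappa\ell+O(\eps)$.
\end{proof}

\subsection{Random attractor}
The rate of synchronization comes from an eigenfunction of $L_1$ that is close to the distance itself. The next lemma is the main technical step, and it is proved in Section~\ref{sec:aux}.

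\begin{lemma}[Slow eigenfunctions]\label{lem:eigen}
Let $0<\eps\le\eps_0$ and $j\in\{0,1\}$. There are $\lambda_j>0$ and $\psi_j\in C^2((0,\pi])$ with $L_j\psi_j=-\lambda_j\psi_j$ and $\psi_j'(\pi)=0$ such that
\[
|\psi_j(r)-r|\le C\eta\sqrt r,\qquad \frac1{\lambda_j}=\frac1\kappa-\ell+O(1).
\]
The odd extension of $\psi_0$ is a $C^2$ eigenfunction of $L_0$ on $[-\pi,\pi]$.
\end{lemma}

\begin{theorem}[Rate of synchronization]\label{th:global}
Let $0<\eps\le\eps_0$ and $\lambda=\lambda_1$. For two points at distance $r$ and all $t\ge0$,
\begin{equation}\label{eq:pair}
\E R_t=e^{-\lambda t}\big(r+O(\eta\sqrt r)\big).
\end{equation}
Consequently $\E\dist(X_t,A_t)=\frac\pi2e^{-\lambda t}(1+O(\eta))$. For arbitrary $\gamma\neq0$,
\begin{equation}\label{eq:allgamma}
c\,e^{-C(\eps+\eps^2)t}\le\E\dist(X_t,A_t)\le Ce^{-c(\eps+\eps^2)t}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $r>0$. Lemma~\ref{lem:eigen} gives $\E\psi_1(R_t)=e^{-\lambda t}\psi_1(r)$. We must show that the error in replacing $\psi_1(R_t)$ by $R_t$ decays at the same rate.

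\emph{Step 1: Lyapunov function.} Let $V(r)=\sqrt{\sin(r/2)}\asymp\sqrt r$. Identity \eqref{eq:power} with $p=\frac14$, together with $\gamma^2\le\eps^2$, gives
\begin{equation}\label{eq:V}
L_1V\le-\Big(\frac{\eps^2}8+\frac12-\frac12\sin^4\frac r2\Big)V\le-\frac12V+\frac r4 .
\end{equation}
Since $r\le\psi_1+C\eta V$, we get $L_1V\le-\frac14V+\frac14\psi_1$ for small $\eps_0$. We may also assume $\lambda\le\frac18$. Then
\[
\E V(R_t)\le e^{-t/4}V(r)+\frac{|\psi_1(r)|}4\int_0^te^{-(t-s)/4}e^{-\lambda s}\rmd s\le C\sqrt r\,e^{-\lambda t}.
\]
Hence $|\E R_t-\E\psi_1(R_t)|\le C\eta\sqrt r\,e^{-\lambda t}$, and \eqref{eq:pair} follows.

\emph{Step 2: Random attractor.} Apply \eqref{eq:pair} to the pair $(X_0,a)$, conditionally on $\F_0$. Since $a$ is uniform, $\E\dist(X_0,a)=\pi/2$. This proves the second claim, and also \eqref{eq:allgamma} for $\eps\le\eps_0$.

\emph{Step 3: Strong forcing.} Let $\eps>\eps_0$. The first inequality in \eqref{eq:V} holds for all $\gamma$, and $r\le\pi V(r)$. So $\E R_t\le\pi e^{-\eps^2t/8}$. For $p=\frac12$ the bracket in \eqref{eq:power} is at most $1+\eps^2$, so $\E R_t\ge2\sin(r/2)e^{-(1+\eps^2)t/2}$. Averaging over $a$ gives \eqref{eq:allgamma}.
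\end{proof}

\subsection{Metastable synchronization}
For the first stage we need three estimates, whose proofs are also in Section~\ref{sec:aux}.

\begin{proposition}[Decay without forcing]\label{prop:zero}
For all $t\ge0$ we have $D_0(t)\asymp(1+t)^{-3/2}e^{-t/2}$.
\end{proposition}

\begin{lemma}[Linear separation of the flows]\label{lem:linear}
For all $\gamma$, $x$ and $t\ge0$,
\[
\E\dist(\varphi^\gamma_t(x),\varphi_t^0(x))\le2\eps(1+t).
\]
\end{lemma}

\begin{lemma}[Contraction]\label{lem:lip}
For $0<\eps\le\eps_0$ and $0\le r'\le r\le\pi/2$,
\[
0\le u_t(r)-u_t(r')\le\min\big(1,C\eps^{-1/4}e^{-3t/8}\big)(r-r').
\]
\end{lemma}

\begin{theorem}[The anti-polar pair at all times]\label{th:meta}
For $0<\eps\le1$, every $\F_0$-measurable initial point and all $t\ge0$,
\begin{equation}\label{eq:explicit}
\E\dist(X_t,A^Q_t)\le\frac\pi2e^{-t/2}+4\eps(1+\ell).
\end{equation}
For $0<\eps\le\eps_0$ and all $t\geq0$ we have $D_\gamma(t)=(1+O(\eps^{1/16}))(D_0(t)+d_\gamma)$.
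\end{theorem}

\begin{proof}
\emph{Step 1: Uniform bound.} Let $e(s)=2\eps(1+s)$. The distance to a set is $1$-Lipschitz, so Lemma~\ref{lem:linear} gives $|u_s-u^0_s|\le e(s)$. By \eqref{eq:unforced}, for $s\le t$,
\[
\sup u_t\le\sup u_s\le\tfrac\pi2e^{-s/2}+e(s).
\]
The choice $s=\min(t,2\ell)$ proves \eqref{eq:explicit}.

\emph{Step 2: Short times.} Let $t\le\frac53\ell$. By Lemma~\ref{lem:linear} and Theorem~\ref{th:law},
$|D_\gamma(t)-D_0(t)-d_\gamma|\le C\eps\ell$. By Proposition~\ref{prop:zero}, $D_0(t)\ge c\,\ell^{-3/2}\eps^{5/6}$. The ratio is $O(\eps^{1/16})$.

\emph{Step 3: Long times.} Let $t=2s\ge\frac53\ell$. Let $\rho_s$ and $\rho_s^0$ be the distances from $\varphi^\gamma_s(X_0)$ and $\varphi^0_s(X_0)$ to $A^Q_s$, and put $w=u_s-u^0_s$. The Markov property and $u^0_s(0)=0$ give
\[
D_\gamma(t)-D_0(t)-d_\gamma=\E\big[u_s(\rho_s)-u_s(\rho^0_s)\big]+\E\big[w(\rho_s^0)-w(0)\big]+\big[u_s(0)-d_\gamma\big].
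\]
Let $q=C\eps^{-1/4}e^{-3s/8}$ be the Lipschitz bound from Lemma~\ref{lem:lip}. In absolute value the first term is at most $q\,e(s)$. By stationarity $d_\gamma=\E u_s(\dist(a,A^Q))$, so the third is at most $q\,d_\gamma$. For the second, note that $u_s(r)-u_s(0)$ and $u_s^0(r)$ both lie in $[0,r]$. Hence
\[
|w(r)-w(0)|\le\min(r,2e(s))\le(2e(s))^{3/4}r^{1/4},
\]
and \eqref{eq:unforced} applies. Altogether,
\[
|D_\gamma(t)-D_0(t)-d_\gamma|\le C(\ell+t)\eps^{3/4}e^{-3t/16}\le C\ell\eps^{17/16}\le C\eps^{1/16}d_\gamma .\qedhere
\]
\end{proof}

After the time $t_0=2\ell$, a trajectory is therefore described by the pole it is next to. Let $X^i_t=\varphi^\gamma_t(x_i)$ for $\F_0$-measurable points $x_1,\dots,x_N$. Put $\sigma^i_t=1$ if $\langle X^i_t,b_t\rangle\ge0$ and $\sigma^i_t=-1$ otherwise. The \emph{reset chain} is the Markov chain on $\{\pm1\}^N$ which, at the times of a Poisson process of rate $\kappa$, moves to $\mathbf 1=(1,\dots,1)$ or to $-\mathbf 1$ with equal probabilities.

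\begin{theorem}[Slow dynamics]\label{th:chain}
Let $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] For each $i$, with probability at least $1-C\eta$ we have $\sigma^i_{t_0}=\lim_{t\to\infty}\langle\varphi^0_t(x_i),b_t\rangle$.
\item[(ii)] For any $t_0\le t_1\le\dots\le t_k$, the law of $(\sigma_{t_0},\dots,\sigma_{t_k})$ is within $CkN^2\eta$, in total variation, of the corresponding law of the reset chain started from $\sigma_{t_0}$ at time $t_0$.
\item[(iii)] Let $x_1,x_2$ be deterministic points at distance $r$, and let $T=\sup\{t\ge0:\langle X^1_t,X^2_t\rangle<0\}$, with $\sup\emptyset=0$. Then for all $t\ge0$,
\[
\Prob(T>t)=\frac r\pi e^{-\kappa t}+O(e^{-t/2}+\eta).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The global attractor on the slow scale]
The choice $x_1=a$ is allowed. So $A_t$ follows one of the poles $\pm b_t$ and changes pole at rate $\kappa/2$, in the sense of (ii).
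\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Put $\rho^i_t=\dist(X_t^i,A^Q_t)$, $S^i_t=\pi-2\dist(X^i_t,b_t)$ and $R^{il}_t=\dist(X^i_t,X^l_t)$. Then
\begin{equation}\label{eq:signs}
|S^i_t-\pi\sigma_t^i|=2\rho^i_t,\qquad \big|R^{il}_t-\tfrac\pi2(1-\sigma^i_t\sigma^l_t)\big|\le\rho^i_t+\rho^l_t .
\end{equation}
By \eqref{eq:explicit}, $\E\rho^i_t\le C\eta$ for $t\ge t_0$.

\emph{Step 1: Initial signs.} The process $\bar S_t=\pi-2\dist(\varphi^0_t(x_i),b_t)$ is a bounded martingale. By \eqref{eq:unforced} its limit is $\pi\bar\sigma$ with $\bar\sigma\in\{\pm1\}$, and
\[
\E|\bar S_{t_0}-\pi\bar\sigma|=\E(\pi^2-\bar S_{t_0}^2)/\pi\le4\sup u^0_{t_0}\le C\eps.
\]
Lemma~\ref{lem:linear} gives $\E|S^i_{t_0}-\bar S_{t_0}|\le C\eta$. With \eqref{eq:signs} this proves (i).

\emph{Step 2: Two moments.} Fix $t_0\le s\le t$ and let $q=e^{-\kappa(t-s)}$. Since $\lambda_j/\kappa=1+O(\eta)$, we have $|e^{-\lambda_j(t-s)}-q|\le C\eta$. Lemma~\ref{lem:eigen} then gives
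\[
\E[S_t^i\mid\F_s]=qS_s^i+O(\eta),\qquad \E[R^{il}_t\mid\F_s]=qR^{il}_s+O(\eta).
\]
By \eqref{eq:signs}, up to errors of $L^1$ norm $O(\eta)$,
\[
\E[\sigma^i_t\mid\F_s]=q\sigma^i_s,\qquad \E[\sigma^i_t\sigma^l_t\mid\F_s]=q\sigma_s^i\sigma^l_s+1-q .
\]
The right-hand sides are the moments of $\Pi=q\delta_{\sigma_s}+\frac{1-q}2(\delta_{\mathbf 1}+\delta_{-\mathbf 1})$, the transition law of the reset chain.

\emph{Step 3: Transition law.} Let $\hat\Pi$ be the law of $\sigma_t$ given $\F_s$. Let $\mathcal E$ be the sum, over all pairs $(i,l)$, of the total variation distances between the $(i,l)$-marginals of $\hat\Pi$ and $\Pi$. A law on $\{\pm1\}^2$ is an affine function of the moments in Step 2, so $\E\mathcal E\le CN^2\eta$.

Choose the least index in each of the at most two level sets of $i\mapsto\sigma^i_s$. Let $F:\{\pm1\}^N\to\{\pm1\}^N$ copy each chosen coordinate to its whole level set. Then $\Pi(F\neq\mathrm{id})=0$, and a union bound gives $\hat\Pi(F\ne\mathrm{id})\le\mathcal E$. As $F$ depends on at most two coordinates, the distance between $F_*\hat\Pi$ and $F_*\Pi=\Pi$ is at most $\mathcal E$. So the distance between $\hat\Pi$ and $\Pi$ is at most $2\mathcal E$. Summing over the $k$ time intervals proves (ii).

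\emph{Step 4: Lifetime.} The identity on $[0,\pi]$ is a uniform limit of smooth, concave, non-decreasing functions $f$ with $f'(\pi)=0$. For these, $L_1f\le0$. Hence $R=R^{12}$ is a supermartingale, and the maximal inequality gives
\[
1_{\{R_t>\pi/2\}}\le\Prob(T>t\mid\F_t)\le\min(1,2R_t/\pi).
\]
Both bounds differ from $R_t/\pi$ by at most $\min(R_t,\pi-R_t)\le\rho^1_t+\rho^2_t$. Now (iii) follows from \eqref{eq:pair} and \eqref{eq:explicit}.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}
\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
We show that the Green operator of $L_j$ is a rank-one operator of size $1/\kappa$ plus a remainder of size $\ell$.

\emph{Step 1: Scale and speed.} Let $\tau=\tan(r/2)$, so that $\rmd r=2\rmd\tau/(1+\tau^2)$, and let $\nu=(n-2)\delta^2\le\eps^2/4$. Primes denote derivatives in $r$. By \eqref{eq:Lj} we have $L_jf=\alpha_j\sd\,(f'/\sd)'$, where
\[
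\sd=\tau^{j\nu}(1+\delta^2\tau^2)^{(n-2-j\nu)/2},\qquad
\frac{\rmd\log\sd}{\rmd\tau}=\frac{\nu(\tau+j/\tau)}{1+\delta^2\tau^2}\ge0 .
\]
The speed measure $m=m_j$ is
\[
\rmd m=\frac{\rmd r}{\alpha_j\sd}=\frac{(1+j\tau^{-2})\,\rmd\tau}{(4+\gamma^2)(1+\delta^2\tau^2)\,\sd}.
\]
For $\tau\ge1$ we have $\sd\ge1$ and $\rmd m/\rmd\tau\le\frac12$. Also $|\log\sd|\le\nu(\tau^2+|\log\tau|)$, and $\sd\le C$ for $\tau\le1/\eps$. Therefore
\begin{equation}\label{eq:bulk}
\begin{aligned}
|\sd-1|&\le C\eps^2(\tau^2+|\log\tau|)&&\text{for }0<\tau\le1/\eps,\\
\rmd m/\rmd\tau&=\tfrac14+O(\tau^{-2}+\eps^2\tau^2)&&\text{for }1\le\tau\le1/\eps.
\end{aligned}
\end{equation}
For $\tau\ge1$, the relations $\tau^{-2}\ge\delta^2/(1+\delta^2\tau^2)$ and $\delta^2+\nu=\eps^2/(4+\gamma^2)$ give
\[
-\frac{\rmd}{\rmd\tau}\frac1{\tau\sd}\ge\frac{\delta^2+\nu}{(1+\delta^2\tau^2)\sd}\ge\frac{\eps^2}2\frac{\rmd m}{\rmd\tau}.
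\]
Integrating, we obtain
\begin{equation}\label{eq:tail}
\sd(r)\,m([r,\pi])\le\frac2{\eps^2\tau}\qquad\text{for }\tau\ge1 .
\end{equation}

\emph{Step 2: Mass of the well.} We claim that
\begin{equation}\label{eq:mass}
M:=m([\pi/2,\pi])=\frac1{\pi\kappa}+O(1).
\end{equation}
For $j=0$ this follows from $m_0([0,\pi/2])\le\frac14$ and the beta integral
\[
m_0([0,\pi])=\frac1{4+\gamma^2}\int_0^\infty\frac{\rmd\tau}{(1+\delta^2\tau^2)^{n/2}}=\frac2{\sqrt{4+\gamma^2}}\cdot\frac1{\pi\kappa}.
\]
For $j=1$ and $\tau\ge1$ we have
\[
\frac{\rmd m_1}{\rmd m_0}=(1+\tau^{-2})(\tau^{-2}+\delta^2)^{\nu/2}=1+O\big(\tau^{-2}+\eps^2(1+\log\tau)\big).
\]
By \eqref{eq:tail}, $\int_{\tau\ge1}\log\tau\,\rmd m_0\le C\int_1^\infty\min(\eps^{-1},\eps^{-2}v^{-1})v^{-1}\rmd v\le C\ell/\eps$. So the two masses differ by $O(1)$.

\emph{Step 3: Green operator.} Let $\mathcal B$ be the Banach space of continuous functions on $[0,\pi]$ with finite norm $\|f\|=\sup_{r>0}|f(r)|/\sqrt r$. Let $\iota(r)=r$, and define
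\[
Gf(r)=\int_0^r\sd(v)\int_v^\pi f\,\rmd m\,\rmd v,\qquad
\Lambda f=\int_{\pi/2}^\pi f\,\rmd m,\qquad \Rem f=Gf-(\Lambda f)\iota .
\]
Then $L_jGf=-f$ on $(0,\pi)$, $|\Lambda f|\le C\|f\|/\eps$, and
\begin{equation}\label{eq:Rprime}
(\Rem f)'(r)=(\sd(r)-1)\Lambda f-\sd(r)\int_{\pi/2}^rf\,\rmd m .
\end{equation}
We claim that
\begin{equation}\label{eq:three}
|(\Rem f)'(r)|\le C\|f\|\cdot
\begin{cases}r^{-1/2},&\tau\le1,\\ \tau,&1\le\tau\le1/\eps,\\ 1/\eps,&\tau\ge1/\eps.\end{cases}
\end{equation}
In the first range, \eqref{eq:bulk} controls the first term of \eqref{eq:Rprime}. Since $\sd$ is non-decreasing and $\alpha_j(v)\ge cv^2$ there, the second term is at most $C\|f\|\int_r^{\pi/2}v^{-3/2}\rmd v$. In the second range the two terms are at most $C\|f\|\eps\tau^2$ and $C\|f\|\tau$. In the third range we bound $(Gf)'$ by \eqref{eq:tail} and add $|\Lambda f|$. This proves \eqref{eq:three}.

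The third range has length at most $2\eps$ in the variable $r$, and $\int\tau\,\rmd r\le2\ell$ over the second. Hence $\Rem$ maps $\mathcal B$ to itself and $\|\Rem\|\le C\ell$.

\emph{Step 4: Two coefficients.} For $\tau\ge1$ we have $\pi-r=2/\tau+O(\tau^{-3})$. By \eqref{eq:bulk}, the integral of $\pi-r$ against $m$ over the second range is $\ell/2+O(1)$. Over the third it is at most $2\eps M$. Hence
\begin{equation}\label{eq:c1}
\Lambda\iota=\frac1\kappa-\frac\ell2+O(1).
\end{equation}
In the second range, \eqref{eq:bulk} and \eqref{eq:Rprime} give $(\Rem\iota)'=-\frac\pi4\tau+O(1+\log\tau+\eps\tau^2)$. We integrate in $r$ and use \eqref{eq:three} in the other two ranges. This yields
\[
\Rem\iota=-\tfrac\pi2\log\min(\tau,1/\eps)+O(1)=-\tfrac\pi2\ell+O\big(1+\log^+\tfrac1{\eps\tau}\big)\qquad\text{for }\tau\ge1.
\]
Since $\rmd m/\rmd\tau\le\frac12$, the error term has integral $O(1/\eps)$ against $m$. With \eqref{eq:mass} we get
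\begin{equation}\label{eq:c2}
\Lambda\Rem\iota=-\frac\ell{2\kappa}+O(1/\eps).
\end{equation}

\emph{Step 5: Eigenvalue.} For $\lambda\in[\kappa/2,2\kappa]$ we have $\|\lambda\Rem\|\le C\eta\le\frac12$. Thus
\[
\psi^\lambda=(I-\lambda\Rem)^{-1}\iota=\iota+\lambda\Rem\iota+O(\eta^2)\quad\text{in }\mathcal B,
\]
and $\psi^\lambda$ is continuous in $\lambda$. By \eqref{eq:c1}, \eqref{eq:c2} and $\eta^2/\eps\le C$,
\begin{equation}\label{eq:secular}
\Lambda\psi^\lambda=\frac1\kappa-\frac\ell2-\frac{\lambda\ell}{2\kappa}+O(1).
\end{equation}
In particular $\lambda\Lambda\psi^\lambda=\lambda/\kappa+O(\eta)$. The intermediate value theorem gives a $\lambda$ with $\lambda\Lambda\psi^\lambda=1$, and then $\lambda/\kappa=1+O(\eta)$. Now \eqref{eq:secular} reads $1/\lambda=1/\kappa-\ell+O(1)$. For $\psi=\psi^\lambda$ we have $\lambda G\psi=\lambda\Rem\psi+\iota=\psi$. So $L_j\psi=-\lambda\psi$ on $(0,\pi)$, and $\|\psi-\iota\|\le C\eta$.

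\emph{Step 6: End points.} As $r\to\pi$, both $(\pi-r)^{n-2}\sd(r)$ and $\alpha_j(r)$ have positive finite limits. From $\psi'=\lambda\sd\int_r^\pi\psi\,\rmd m$ we see that $\psi'(r)/(\pi-r)$ converges. The equation then shows that $\psi''$ converges. Thus $\psi\in C^2((0,\pi])$ and $\psi'(\pi)=0$. For $j=0$ the equation is regular at $0$ and invariant under $r\mapsto-r$. As $\psi(0)=0$, the odd extension is a solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let $\gamma=0$ and $\bar u_t=\sup_ru^0_t(r)$. The triangle inequality through $A^Q_t$ in projective space gives $D_0(t)\le\bar u_t\le2D_0(t)$. As $\bar u_t$ is bounded and non-increasing, it suffices to show that $\sup_{\Phi_0}\E\sin\Phi_t\asymp t^{-3/2}e^{-t/2}$ for $t\ge3$.

\emph{Step 1: Schr\"odinger semigroup.} Define $Y_t$ by $\sinh Y_t=\cot\Phi_t$. Then $\sin\Phi_t=\sech Y_t$, and $Y$ has the generator $\mathcal L=2\partial_y^2+2\tanh y\,\partial_y$. Let $h=\cosh^{1/2}$ and $q=\frac12\sech^2$, so that $2h''=(\frac12+q)h$. Let $w_t$ be a standard real Brownian motion. By Girsanov's theorem,
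\begin{equation}\label{eq:FK}
\E_yf(Y_t)=\frac{e^{-t/2}}{h(y)}T_t(hf)(y),\qquad
T_tg(y)=\E\Big[g(y+2w_t)e^{-\int_0^tq(y+2w_s)\rmd s}\Big].
\end{equation}
The semigroup $T_t$ has a symmetric kernel with $0\le k_t\le Ct^{-1/2}$.

\emph{Step 2: Total mass.} Let $H(y,v)=\operatorname{Re}(\cosh v+\mathrm i\sinh y)^{-1/2}$. This function and its derivatives are bounded, and differentiation gives $\mathcal LH=(2\partial_v^2-\frac12)H$. With $w$ independent of $Y$, the function $s\mapsto e^{-(t-s)/2}\E_yH(Y_s,2w_{t-s})$ is therefore constant. That is,
\[
\E_yH(Y_t,0)=e^{-t/2}\E H(y,2w_t).
\]
The number $\cosh v+\mathrm i\sinh y$ lies in the right half-plane, so $H(y,v)\asymp e^{-\max(|y|,|v|)/2}$. In particular $H(\cdot,0)\asymp1/h$. Now \eqref{eq:FK} gives $T_t1(y)\asymp\E e^{-(2|w_t|-|y|)^+/2}$, and so
\begin{equation}\label{eq:T1}
ct^{-1/2}\le T_t1(y)\le C(1+|y|)t^{-1/2}\qquad\text{for }t\ge1 .
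\end{equation}

\emph{Step 3: Upper bound.} By symmetry and the semigroup property, for $t\ge1$,
\[
k_{3t}(y,v)\le T_t1(y)\,(\sup k_t)\,T_t1(v)\le Ct^{-3/2}(1+|y|)(1+|v|).
\]
Inserting this into \eqref{eq:FK} with $f=\sech$ gives the upper bound.

\emph{Step 4: Lower bound.} The function $J(t)=\int qT_tq\,\rmd y=\|T_{t/2}q\|_{L^2}^2$ is non-increasing, and $J(t)\le Ct^{-3/2}$ for $t\ge3$ by Step 3. Since $T_t1=1-\int_0^tT_sq\,\rmd s$, estimate \eqref{eq:T1} gives $\int_t^\infty J=\int qT_t1\,\rmd y\ge ct^{-1/2}$. For a large absolute constant $C_1$ we deduce $C_1tJ(t)\ge\int_t^{C_1t}J\ge\frac c2t^{-1/2}$. Finally $q\le h\sech$, so \eqref{eq:FK} gives
\[
J(t)\le e^{t/2}\sup_y\E_y\sech Y_t\int qh\,\rmd y .
\]
The last integral is finite, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We may assume $\gamma\ne0$. Let $h=2\sin(\phi/2)$ and $f=\sqrt{\eps^2+h^2}$, which is a smooth function of $\cos\phi$. We have $f'=\sin\phi/f$, $f''\le\eps^2/f^3$ and $\sin\phi\le h$. Hence
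\[
Kf\le\frac{2h^2\eps^2}{f^3}+\frac{\gamma^2}{2\eps}+\frac{\gamma^2(n-2)}{2\eps}\le\Big(\frac4{3\sqrt3}+\frac12\Big)\eps\le\frac4\pi\eps .
\]
Since $\Phi_0=0$, Dynkin's formula gives $\E f(\Phi_t)\le\eps+\frac4\pi\eps t$. It remains to use $\phi\le\frac\pi2f(\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
\emph{Step 1: Coupling.} By continuity we may assume $r>r'>0$. Tanaka's formula gives
\[
\rmd\rho_t=\sqrt{2\alpha(\rho_t)}\,\rmd w_t+\beta(\rho_t)\rmd t+\rmd l^-_t-\rmd l^+_t,
\]
where $w$ is a Brownian motion, and the non-decreasing processes $l^-$ and $l^+$ grow only when $\rho$ is at $0$ and at $\pi/2$ respectively. For $n=2$ we apply the formula to the signed angle, which is a martingale. For $n\ge3$ we apply it to $\Phi$. In that case $\Phi$ does not reach $0$ or $\pi$, because its scale density $(1+\delta^2\cot^2\phi)^{(n-2)/2}$ is not integrable there.

Run independent copies $\rho,\rho'$ from $r,r'$ until they meet, and let them coincide afterwards. Suppose that $f'$ is positive and Lipschitz, and that $Kf+\vartheta f$ is non-increasing on $(0,\pi/2]$ for some $\vartheta\ge0$. Before the meeting, $\rho$ does not visit $0$ and $\rho'$ does not visit $\pi/2$. So the boundary terms can only decrease $f(\rho_t)-f(\rho'_t)$. By It\^o's formula, $e^{\vartheta t}(f(\rho_t)-f(\rho_t'))$ is a non-negative supermartingale. Therefore
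\[
0\le u_t(r)-u_t(r')\le\frac{\max f'}{\min f'}e^{-\vartheta t}(r-r').
\]
The choice $f(\phi)=\phi$, $\vartheta=0$ gives the constant $1$.

\emph{Step 2: A second distance.} Let $\tau=\tan(\phi/2)$, and define $\phi_0\in[0,\pi/2)$ by $\sin\phi_0=|\gamma|\sqrt{n-2}$. Take $f'=g$, where
\[
g(\phi)=\frac67+\int_{\max(\phi,\phi_0)}^{\pi/2}\frac{\tan^{3/4}(v/2)}{\alpha(v)}\rmd v .
\]
Replacing $\alpha$ by $2\sin^2v$ and integrating from $\phi$ gives $g\le\tau^{-1/4}-\frac17\tau^{7/4}$. If $n\ge3$, then $\phi_0\ge\eps/\sqrt2$, so $\max g=g(\phi_0)\le C\eps^{-1/4}$. If $n=2$, the same bound follows by using $\alpha\ge\eps^2/2$ on $(0,\eps)$.

It remains to check that $Kf+\frac38f$ is non-increasing. We have $Kf=-\tau^{3/4}1_{\{\phi>\phi_0\}}+\beta g$. On $(\phi_0,\pi/2)$ the product $\beta g$ is non-increasing, and $(\tau^{3/4})'\ge\frac38\tau^{-1/4}\ge\frac38g$. On $(0,\phi_0)$ the function $g$ is constant, and $\beta'\le-\frac12$. The jump at $\phi_0$ is downward. So Step 1 applies with $\vartheta=\frac38$.
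\end{proof}

\section{Multi-cluster and multiscale dynamics}\label{sec:multi}
Let $k_0,\dots,k_{m-1}$ be positive integers, and let $B^{i,1},B^{i,2}$ be independent Brownian motions. Consider on $\R/2\pi\Z$ the cascade
\begin{equation}\label{eq:multi}
\rmd\phi_t=\sum_{i=0}^{m-1}\gamma^i\big(\cos(k_i\phi_t)\partial B_t^{i,1}+\sin(k_i\phi_t)\partial B^{i,2}_t\big).
\end{equation}
Its It\^o correction vanishes. Let $\varphi^{(j)}$ be the flow obtained by keeping the terms with $i\le j$. Shalova \cite[Section 4.2]{Sha} conjectured that an analogue of Theorem~\ref{th:old} holds for each of these truncations when every $k_{i+1}$ divides $k_i$. We prove this without the divisibility assumption. In this section constants may depend on the harmonics.

Let $g_j=\gcd(k_0,\dots,k_j)$. If $j\ge1$ and $N_j=g_{j-1}/g_j\ge2$, let $\mu_j>0$ be the smallest eigenvalue of the problem
\begin{equation}\label{eq:matrix}
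\frac{k_0g_{j-1}}{2\pi^2}\Big|\sin\frac{\pi lk_j}{g_{j-1}}\Big|\,(2v_l-v_{l-1}-v_{l+1})=\mu v_l,\qquad 0<l<N_j,\quad v_0=v_{N_j}=0 .
\end{equation}
Put $e_j=|\gamma|\log|\gamma|^{-1}$ for $j<m-1$, and $e_{m-1}=0$.

\begin{theorem}[Cascade of attractors]\label{th:multi}
Let $0<|\gamma|\le\frac12$ and $0\le j<m$. The flow $\varphi^{(j)}$ has a minimal forward point attractor $A^j$, which consists of $g_j$ equidistant points. For a solution of \eqref{eq:multi} with any deterministic initial point, and all $t\ge0$,
\[
\E\dist(\phi_t,A^j_t)\le Ce^{-c|\gamma|^jt}+Ce_j .
\]
If $j\ge1$ and $g_j<g_{j-1}$, then for every $\zeta\in(0,\frac12)$ there is $\gamma_0>0$ such that, for $|\gamma|\le\gamma_0$ and all $t\ge0$,
\[
c\,e^{-(1+\zeta)\mu_j|\gamma|^jt}-Ce_j\le\E\dist(\phi_t,A^j_t)\le Ce^{-(1-\zeta)\mu_j|\gamma|^jt}+Ce_j .
\]
\end{theorem}

For $(k_0,k_1)=(2,1)$ we find $\mu_1=4/\pi^2$, in agreement with \eqref{eq:par} for $n=2$.

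\begin{proof}
\emph{Step 1: Contraction of the truncated flow.} Let $p=2\pi/g_j$ and $d(x)=\dist(x,p\Z)$. The difference $\Delta_t$ of two lifted trajectories of $\varphi^{(j)}$ has the generator $\mathsf a\,\partial_x^2$, where
\[
\mathsf a(x)=\sum_{i\le j}\gamma^{2i}(1-\cos k_ix).
\]
The flow commutes with translation by $p$, so $\Delta$ stays in $(0,p)$ if it starts there. Let $I=\{x\in[0,p]:d(x)\ge\pi/k_0\}$. Outside $I$ we have $\mathsf a\ge cd^2$. On $I$ the terms of $\mathsf a$ have no common zero, so
\begin{equation}\label{eq:alow}
\mathsf a(x)\ge\tfrac12(1-\cos k_0x)+c\gamma^{2j},\qquad \int_I\frac{\rmd x}{\mathsf a(x)}\le C|\gamma|^{-j}.
\end{equation}
Let $G(x,y)=\min(x,y)-xy/p$, which is at most $\min(d(x),d(y))$. For continuous $f$ with $0\le f\le C\sqrt d$, put
\[
U_f(x)=|\gamma|^j\int_0^pG(x,y)\frac{f(y)}{\mathsf a(y)}\rmd y .
\]
Then $\mathsf aU_f''=-|\gamma|^jf$. The set $I$ contributes at most $Cd(x)$ to $U_f(x)$, and its complement at most $C|\gamma|^j\sqrt{d(x)}$. Therefore $V=U_{\sqrt d}+\sin(\pi x/p)$ satisfies $cd\le V\le C\sqrt d$ and $\mathsf aV''\le-c|\gamma|^jV$. It follows that
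\begin{equation}\label{eq:contract}
\E d(\Delta_t)\le Ce^{-c|\gamma|^jt}.
\end{equation}
Since $V(\Delta_t)$ is a bounded supermartingale, also $d(\Delta_t)\to0$ almost surely.

\emph{Step 2: Random attractor.} By \eqref{eq:contract}, the points $\varphi^{(j)}(t,\theta_{-t}\omega,x)$, taken modulo $p$, are Cauchy in $L^1$ as $t\to\infty$. Their limit is $\F_0$-measurable, does not depend on $x$, and is invariant under the flow. By isotropy it is uniform on $\R/p\Z$. Let $A^j$ be its preimage in $\R/2\pi\Z$. By Step 1, $A^j$ is a forward point attractor. Any point attractor $\tilde A$ attracts all the points of $x+p\Z$. So the stationary process $\max_{y\in A^j_t}\dist(y,\tilde A_t)$ tends to zero, and hence $A^j\subset\tilde A$ almost surely.

\emph{Step 3: Sharp rate.} Let $j\ge1$, $g_j<g_{j-1}$ and $x_l=2\pi l/g_{j-1}$. Near each zero $x_*\in I$ of $1-\cos k_0x$, substitute $x=x_*+|\gamma|^jy$ and let $\gamma\to0$. If $x_*=x_l$, then $\gamma^{-2j}\mathsf a$ tends to $\frac12k_0^2y^2+1-\cos k_jx_l$. At the other zeros it tends to infinity. By \eqref{eq:alow} and dominated convergence,
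\[
\frac{|\gamma|^j\rmd x}{\mathsf a(x)}\longrightarrow\sum_{0<l<N_j}M_l\delta_{x_l}\quad\text{weakly on }I,\qquad M_l=\frac\pi{k_0|\sin(k_jx_l/2)|}.
\]
The functions $G(x,\cdot)/\sqrt{d(x)}$ are uniformly bounded and uniformly Lipschitz on $I$. For fixed $f$ we conclude that, uniformly in $x$,
\[
U_f(x)=\bar U_f(x)+o(1)\sqrt{d(x)},\qquad \bar U_f(x)=\sum_lM_lG(x,x_l)f(x_l).
\]
By the Perron--Frobenius theorem, \eqref{eq:matrix} has a positive eigenvector for $\mu_j$. Its piecewise linear interpolation $v$ at the points $x_l$ satisfies $v\asymp d$ and $\bar U_v=v/\mu_j$.

First take $f=v+\zeta'\sqrt d$, with $\zeta'\in(0,1)$ small in terms of $\zeta$. Then $\mu_j\bar U_f\le(1+C\zeta')v$, so $(1-\zeta)\mu_jU_f\le f$ for small $\gamma$. Also $cd\le U_f\le C$, where the lower bound uses concavity. Hence \eqref{eq:contract} holds with the rate $(1-\zeta)\mu_j|\gamma|^j$.

Next take a continuous $f$ supported in $I$, with $0\le f\le v$ and $f(x_l)=v(x_l)$. For small $\gamma$ we have $f\le(1+\zeta)\mu_jU_f$ and $U_f\asymp d$. Hence
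\[
\E d(\Delta_t)\ge c\,d(\Delta_0)e^{-(1+\zeta)\mu_j|\gamma|^jt}.
\]
Averaging over the uniform position of $A^j$ proves all the claimed bounds for the truncated flow, with no error terms. This settles the case $j=m-1$.

\emph{Step 4: The full flow.} Let $j<m-1$ and $h=|\gamma|^{j+1}$. Let $\tilde\Delta_t$ be the difference of the lifted full and truncated solutions from the same point. It is a martingale, and $\rmd[\tilde\Delta]_t\le C(\tilde\Delta_t^2+h^2)\rmd t$. It\^o's formula for $\sqrt{x^2+h^2}$ gives $\E|\tilde\Delta_t|\le Ch(1+t)$.

Put $t_*=C_2|\gamma|^{-j}\log|\gamma|^{-1}$, with $C_2$ so large that all the exponentials in the statement are at most $|\gamma|$ at time $t_*$. For $t\le t_*$ we have $\E|\tilde\Delta_t|\le Ce_j$, and the bounds for the truncated flow carry over. For $t>t_*$ the lower bound is trivial. The upper bounds follow by starting the comparison at time $t-t_*$, because \eqref{eq:contract} and its sharp version are uniform in $\Delta_0$.
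\end{proof}

\end{document}
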